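# Analysis of the Exact Constant in Randomized Work-Stealing

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized work-stealing (RWS) scheduler runs a computation of span $D$ on $P$ processors with $O(PD)$ steal attempts. A short proof by Gu, Napier and Sun takes a union bound over $2^D$ paths, although the machine has only $P$ deques. We ask how much this step loses. We consider unit-cost DAGs of out-degree at most two, executed in rounds. In each round, idle processors may attempt one steal, and every busy processor executes at least one node.

Our first contribution is an explicit bound. For work $W$, the expected lock-step running time is at most $W/P+3.82D+1$, and at most $W/P+2.41D+1$ for nested binary fork-join computations. The best previous coefficient we know is $5.5$. Before rounding, both of our coefficients are optimal as $P\to\infty$.

Our main contribution determines the worst case over computations and adversarial timings to second order. As $P\to\infty$ with $D\ge\ln^{10}P$, the worst-case expected number of attempts is
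$$\left(c-\frac{\kappa+o(1)}{\ln^2P}\right)PD .$$
Here $(c,\kappa)\approx(3.812,\,21.6)$ if attempts may overlap freely, and $(c,\kappa)\approx(2.678,\,22.2)$ if each round has at most one attempt. The leading constant is exactly the one given by an optimized union bound.

## 1 Introduction

Many multicore programs fork and join tasks and leave their placement to the **randomized work-stealing (RWS) scheduler**. The overhead of this scheduler is measured by the number $S$ of steal attempts, successful or not. Blumofe and Leiserson [5] proved $\mathbb E[S]=O(PD)$, and Arora, Blumofe and Plaxton [1] gave the standard potential-function proof. The best explicit constant we know for general DAGs is due to Tchiboukdjian, Gast and Trystram [9]. They bound the expected lock-step running time by $W/P+5.5D+1$.

Gu, Napier and Sun [8] argue differently. They show that a fixed path is very likely to be finished after $O(PD)$ attempts, and then take a union bound over all $2^D$ paths. They report that this step often prompts questions in class, and explain it as a worst-case estimate. The step does look wasteful, since the paths overlap heavily and there are only $P$ deques in which to delay them. This suggests a question that we have not seen asked:

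*Is the cost of the union bound real, and how much is saved by having only $P$ processors?*

Without overlapping attempts, a given deque waits about $P$ attempts for a steal. A fixed path therefore costs about $P$ attempts per fork, while an optimized union bound charges $2.678P$. We show that the larger number is the true worst case. A plain binary fork tree attains it under adversarial timing, and the finite machine lowers the constant by only about $22.2/\ln^2P$.

| Execution | Quantity | Previous bound | This paper |
|---|---|---|---|
| Lock-step, any DAG | coefficient of $D$ in the running time | $5.5$ [9] | $3.812$ |
| Lock-step, fork-join | coefficient of $D$ in the running time | $5.5$ [9] | $2.406$ |
| Adversarial rounds, free overlap | worst-case $\mathbb E[S]/(PD)$ | $O(1)$ | $3.812-21.6/\ln^2P$ |
| Adversarial rounds, one attempt each | worst-case $\mathbb E[S]/(PD)$ | $O(1)$ | $2.678-22.2/\ln^2P$ |

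**Table 1. Constants for RWS, rounded.** The first two rows are tight as $P\to\infty$ and $D/\log P\to\infty$. The last two are exact up to $O(\ln\ln P/\ln^3P)$ for $D\ge\ln^{10}P$.

Our contributions are the following.

1. We prove an explicit tail bound on $S$ for every $P\ge2$ and every amount of overlap (Theorem 3.1).
2. We prove matching upper and lower bounds to second order under adversarial timing (Theorem 4.1).
3. We show that the leading constants for free overlap are attained even in lock-step (Theorem 4.4).

## 2 Preliminaries

### 2.1 Nested Parallelism, Work and Span

A **computation** is a finite DAG with one root, unit-cost nodes, and out-degree at most two. In-degrees are unrestricted. A node with two successors is a **fork**. The **work** $W$ is the number of nodes, and the **span** $D$ is the largest number of nodes on a path.

A **fork-join** computation is built from single nodes by series and parallel composition, where a parallel composition adds a new fork node and a new join node. A root-to-sink path has at most $D-1$ forks in general, and at most $(D-1)/2$ in a fork-join computation.

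The **fork tree** of height $h$ is the complete binary tree with leaves at height $0$. Adding its mirror image of joins gives a **parallel-for loop**, which has span $2h+1$.

### 2.2 The RWS Scheduler

Every processor has a deque, and a **busy** processor also has an assigned node. A node is enabled when its last predecessor is executed. If executing a node enables two nodes, the processor pushes one on the bottom of its deque and is assigned the other. If it enables one, the processor is assigned that node. Otherwise the processor pops the bottom of its deque, or becomes **idle** if the deque is empty. Initially one processor is assigned the root.

Let $n=P-1\geq1$. Fix $q\in\{1,\dots,n\}$ and put $\beta=q/n$. An adversary who sees the past runs the computation in **rounds** of two steps.

- **Steal step.** The adversary selects at most $q$ idle processors. Each makes one attempt, choosing a victim independently and uniformly among the other $n$ processors. A processor chosen at least once is **hit**. If its deque is nonempty, one of its thieves is assigned the top node. All other attempts fail.
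- **Execution step.** Every processor that was busy at the start of the round executes one or more nodes. The adversary chooses how many, and their interleaving.

In a round with $bn$ attempts, a busy processor is hit with probability
$$p=1-(1-1/n)^{bn}\in[1-e^{-b},\,b].\tag{1}$$

The cases $q=1$ and $q=n$ correspond to the non-overlapping and overlapping cases in [8]. As there, busy processors may be arbitrarily fast. Our model is narrower in that attempts are grouped into rounds.

In a **lock-step** execution, $q=n$, every idle processor makes an attempt, and every busy processor executes exactly one node. This is the model of [9]. The number $T$ of rounds then satisfies $PT=W+S$.

### 2.3 The Constants

To motivate the definitions, count attempts in units of $n$. With $q$ attempts per round, the wait $G$ for a hit is about $\beta$ times a geometric variable of parameter $1-e^{-\beta}$. At a fork, the victim is ready for its next steal after $G$. The thief is ready after $G+\beta$, since it needs a round to fill its deque. Summing the Chernoff bound over $2^D$ paths gives $e^{D\Lambda_\beta(s)-sx}$ for the chance that some path costs more than $x$, where
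$$\Lambda_\beta(s)=\ln\left(\mathbb Ee^{sG}+\mathbb Ee^{s(G+\beta)}\right)=\ln\left((1+e^{\beta s})\frac{e^\beta-1}{e^{\beta(1-s)}-1}\right),\qquad 0<s<1 .$$

This function extends analytically to $\beta=0$, with $\Lambda_0(s)=\ln\frac2{1-s}$. We have $\Lambda_\beta''>0$, $\Lambda_\beta(0)=\ln2$, and $\Lambda_\beta(s)\to\infty$ as $s\to1$. Hence $\Lambda_\beta(s)/s$ has a unique minimizer $s_\beta$, which depends smoothly on $\beta\in[0,1]$. Define
$$c_\beta=\frac{\Lambda_\beta(s_\beta)}{s_\beta},\qquad\theta_\beta=c_\beta s_\beta,\qquad\kappa_\beta=\frac{\pi^2}2\,s_\beta\,\Lambda_\beta''(s_\beta).$$
Numerically,
$$(s_0,c_0,\kappa_0)\approx(0.6266,\,2.6783,\,22.2),\qquad(s_1,c_1,\kappa_1)\approx(0.6198,\,3.8118,\,21.6).$$
Since $(e^x-1)/x$ is increasing, $\Lambda_\beta\ge\Lambda_0$, and so $c_\beta\ge c_0>8/3$. All asymptotic notation below is uniform in $\beta$.

## 3 An Explicit RWS Bound

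**Theorem 3.1.** *Give each fork length $c_\beta$ and every other node length $\beta$, and let $\Delta$ be the length of a longest path. For every adversary and every $x\ge0$,*
$$\Pr\left[S\ge n(\Delta+x)\right]\le e^{-s_\beta x}.$$

The proof summarizes each processor by one number. We set this up for an arbitrary parameter $c>8/3$, because Section 4 needs values other than $c_\beta$.

Put $\sigma=\beta/c<3/8$. Let forks cost $1$ and other nodes cost $\sigma$, and let $H$ be the largest cost of a path. By Section 2.1,
$$cH\le\gamma(D-1)+\beta,\tag{2}$$
where $\gamma=c$ in general and $\gamma=(c+\beta)/2$ for fork-join computations.

The root has **label** $H$. A node enabled by executing $u$ gets the label of $u$ minus the cost of $u$. Every label is at least $\sigma$. The **position** of a busy processor is
$$\ell=\begin{cases}\text{label of the top node}+1&\text{if its deque is nonempty,}\\ \text{label of the assigned node}+\sigma&\text{otherwise.}\end{cases}$$
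The initial position is $H+\sigma$, and every position is at least $2\sigma$.

**Lemma 3.2.** *Suppose a processor starts a round at position $\ell$. If it is still busy after the round, its position is at most*

- *$\ell-\sigma$ if its deque was empty;*
- *$\ell$ if its deque was nonempty and it was not hit;*
- *$\ell-1$ if its deque was nonempty and it was hit.*

*In the third case the successful thief has position $\ell-1+\sigma$.*

*Proof.* We use a form of the structural lemma of [1]. Labels fall by at least $1$ from each deque node to the one below it, and the label of the assigned node is at most that of the bottom node. Steals, pops and single enablings preserve this invariant. A push happens only at a fork, whose two successors get its label minus $1$, so pushes preserve it too.

In the first case the processor executes a node of label $\ell-\sigma$. Afterwards its assigned node has label at most $\ell-2\sigma$, and its deque nodes have labels at most $\ell-\sigma-1$.

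In the second case all its nodes have labels at most $\ell-1$ throughout the round.

In the third case the thief takes a node of label $\ell-1$. The remaining deque nodes have labels at most $\ell-2$, and the victim executes a node of label at most $\ell-1$. Afterwards its deque nodes have labels at most $\ell-2$, and its assigned node has label at most $\ell-1-\sigma$. ∎

We measure positions from a moving **barrier** $a$, which is lowered by $b/c$ in a round with $bn$ attempts. The **offset** of a busy processor is $z=\ell-a$. For a function $f$, define
$$A_bf(z)=e^{-b}f\!\left(z+\tfrac bc\right)+(1-e^{-b})\left[f\!\left(z-1+\tfrac bc\right)+f\!\left(z-1+\sigma+\tfrac bc\right)\right].$$
Call $f$ **admissible** on an interval $I$ if it is positive and increasing on $I$ and, for all $z\in I$ and $b\in[0,\beta]$,
$$f(z-1)+f(z-1+\sigma)\le f(z),\qquad A_bf(z)\le f(z).\tag{3}$$
The **weight** of a busy processor is $f(\max(z,\inf I))$. Idle processors have weight zero.

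**Lemma 3.3.** *Let $f$ be admissible on $I$, and let a processor start a round with offset $z$, where $[z-1,z+1]\subseteq I$. After the round, the expected total weight of this processor and its successful thief, if any, is at most $f(z)$.*

*Proof.* If the deque is empty, the offset cannot increase, since $b/c\le\sigma$. Otherwise Lemma 3.2 bounds the expectation by the expression for $A_bf(z)$ with $1-e^{-b}$ replaced by $p$ and $e^{-b}$ by $1-p$. By the first inequality of (3), applied at $z+b/c$, this expression is nonincreasing in $p$. By (1) it is at most $A_bf(z)\le f(z)$. ∎

To find admissible functions, suppose that a real or complex $s$ satisfies $\Lambda_\beta(s)=cs$. Put
$$\rho=e^{-cs}(1+e^{\beta s})=\frac{e^{\beta(1-s)}-1}{e^\beta-1},\qquad m(b)=(1-\rho)e^{-(1-s)b}+\rho e^{sb}.$$
For $\varphi(z)=e^{csz}$, substitution gives
$$\varphi(z-1)+\varphi(z-1+\sigma)=\rho\,\varphi(z),\qquad A_b\varphi=m(b)\,\varphi,\qquad m(0)=m(\beta)=1.\tag{4}$$

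*Proof of Theorem 3.1.* Take $c=c_\beta$ and $s=s_\beta$, so that $cH=\Delta$. Then $0<\rho<1$, so $m$ is convex and $m\le1$ on $[0,\beta]$. Thus $\varphi$ is admissible on $\mathbb R$.

Start the barrier at $0$. By Lemma 3.3, the total weight is a nonnegative supermartingale with initial value $Z_0=e^{cs(H+\sigma)}$. At the start of the last round, some offset is at least
$$2\sigma+\frac{S-q}{nc}=\sigma+\frac S{nc}.$$
If $S\ge n(cH+x)$, the total weight at that time is at least $Z_0e^{sx}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-sx}$. ∎

**Corollary 3.4.** *In lock-step, $\mathbb E[T]\le W/P+\gamma D+1$, where $\gamma=c_1<3.82$ in general and $\gamma=(c_1+1)/2<2.41$ for fork-join computations.*

*Proof.* Integrating the tail and using (2) gives
$$\mathbb E[S]/n\le\gamma(D-1)+1+1/s_1\le\gamma D+1.$$
Now use $PT=W+S$. ∎

## 4 Analysis for a Finite Machine

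Theorem 3.1 does not use the fact that at most $P$ processors are busy. In this section we determine how much that fact is worth.

### 4.1 Related Work

Supermartingales that trade a potential against steal attempts appear in [9], and in the analysis of steals with latency by Gast et al. [7]. For independent tasks under the steal-half rule, [9] bounds the overhead by $3.24\log_2W+O(1)$. Section 3 follows this method and applies it to the positions of Lemma 3.2.

That lemma compares RWS with a branching random walk. For an unrestricted population, the sharpness of the first-moment bound is the classical theorem of Hammersley, Kingman and Biggins (see [4]). Brunet and Derrida [6] predicted that keeping only the best $N$ particles changes the speed by order $1/\ln^2N$, with a coefficient of the same form as $\kappa_\beta$. Bérard and Gouéré [2] proved this for independent, identically distributed steps. Our weight function, an exponential times a sine, also comes from that literature [3, 6].

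In RWS, hits are dependent, and an adversary controls both the number of attempts and which processors finish. We therefore give direct proofs and do not invoke these results.

### 4.2 Our Approach

**Theorem 4.1 (Main Theorem).** *Let $P\to\infty$, $1\le q\le P-1$ and $D\ge\ln^{10}P$. The supremum of $\mathbb E[S]$ over all computations of span at most $D$ and all adversaries is*
$$\left(c_\beta-\frac{\kappa_\beta}{\ln^2P}+O\!\left(\frac{\ln\ln P}{\ln^3P}\right)\right)PD .$$
*Over fork-join computations it is*
$$\left(\frac{c_\beta+\beta}2-\frac{\kappa_\beta}{2\ln^2P}+O\!\left(\frac{\ln\ln P}{\ln^3P}\right)\right)PD .$$
*The lower bounds hold for the fork tree and the parallel-for loop, respectively.*

Both directions use a weight function on a strip of width $L\approx(\ln P)/\theta_\beta$. In a slightly wider strip, the processors at the bottom carry negligible weight, which gives the upper bound. A slightly narrower strip supports a long-lived population of far fewer than $P$ processors, which gives the lower bound.

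**Lemma 4.2.** *There is a constant $z_0$ such that, for every sufficiently large $L$, there are real numbers*
$$c=c_\beta-\frac{\kappa_\beta}{(\theta_\beta L)^2}+O(L^{-3}),\qquad\theta=\theta_\beta+O(L^{-2})$$
*with the following property. The function $f(z)=e^{\theta z}\sin(\pi z/L)$ satisfies $A_\beta f=f$ on $\mathbb R$ and is admissible on $[z_0,L-z_0]$.*

*Proof.* Let $R(s)=\Lambda_\beta(s)/s$. It is analytic near $s_\beta$, with $R'(s_\beta)=0$ and $R''(s_\beta)=\Lambda_\beta''(s_\beta)/s_\beta>0$.

The function $\operatorname{Im}R(x+iy)/y$ is real analytic, is even in $y$, and equals $R'(x)$ at $y=0$. By the implicit function theorem, $R$ is real along a curve $s=x(y)+iy$ with $x(y)=s_\beta+O(y^2)$. On this curve,
$$c:=R(s)=c_\beta-\frac{\Lambda_\beta''(s_\beta)}{2s_\beta}\,y^2+O(y^3).$$
These estimates are uniform in $\beta\in[0,1]$ by compactness. Choose $y$ with $cy=\pi/L$ and put $\theta=c\,x(y)$. This gives the stated expansions, and $c>8/3$ for large $L$.

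Now $\Lambda_\beta(s)=cs$ and $f=\operatorname{Im}\varphi$, so (4) gives $A_0f=A_\beta f=f$. Each of
$$f(z),\qquad f'(z),\qquad f(z)-f(z-1)-f(z-1+\sigma),\qquad\partial_b^2A_bf(z)$$
has the form
$$\operatorname{Im}(w\varphi(z))=|w|\,e^{\theta z}\sin(\pi z/L+\arg w),$$
with $w=1$, $cs$, $1-\rho$ and $m''(b)$, respectively. At $y=0$ these four numbers are positive and uniformly bounded away from zero. Hence $\arg w=O(1/L)$, and all four expressions are positive on $[z_0,L-z_0]$ for a large enough constant $z_0$. Convexity in $b$ then gives $A_bf\le f$ there for $b\in[0,\beta]$. ∎

### 4.3 The Upper Bound

*Proof of the upper bounds in Theorem 4.1.* Apply Lemma 4.2 with
$$L=\frac{\ln P+5\ln\ln P}{\theta_\beta},$$
and put $K=P\ln^3P$. Then $f(L-z_0-1)=\Theta(P\ln^4P)$, which exceeds $K$ for large $P$.

Let $Z$ be the total weight, and start the barrier at $H+\sigma$, so that initially $Z=O(1)$. We add one rule: after each round, while $Z>K$, **raise** the barrier by $1$.

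Every round starts with all offsets at most $L-z_0-1$. Indeed, a round increases the largest offset by at most $1$, so all offsets stay in the range where the weight is monotone. The condition $Z\le K$ then restores the bound.

Consider a round with $bn$ attempts. Lemma 3.3 applies to every processor with offset at least $z_0+1$. Any other busy processor gains $O(b)$ weight if nothing is stolen from it. It is hit with probability at most $b$, and then it and its thief have weight $O(1)$. So the round increases $Z$ by $O(bP)$ in expectation, and the expected sum of these increments over all rounds is $O(P\,\mathbb E[S]/n)$.

By (3) and monotonicity, a raise at least halves the weight of each processor with offset at least $z_0+1$. The others have total weight $O(P)$. Hence each raise reduces $Z$ by at least $K/3$. Since $Z\ge0$, the number $U$ of raises satisfies
$$\mathbb E[U]=O\!\left(1+\frac{\mathbb E[S]}{n\ln^3P}\right).$$

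At the start of the last round some position is positive, so the barrier is above $-L$. Therefore
$$H+\sigma-\frac{S-q}{nc}+U>-L .$$
Taking expectations and rearranging gives
$$\mathbb E[S]\le\left(1+O(\ln^{-3}P)\right)n\left(cH+O(L)\right).$$
Both upper bounds follow from (2), the expansion of $c$, and $D\ge\ln^{10}P$. ∎

### 4.4 The Parallel-For Loop as the Worst Case

The next lemma shows that descending about $L^6/c$ levels of a fork tree can take about $nL^6$ attempts. A processor *holds* its assigned node and the nodes in its deque.

**Lemma 4.3.** *Let $L$ be sufficiently large and $P\ge L^{20}$. Take $c,\theta$ from Lemma 4.2, and put*
$$d=\lceil L^6/c+3L^2\rceil+2,\qquad N=L^{30}e^{\theta L}.$$
*Suppose exactly one processor is busy, its deque is empty, and its assigned node is the root of a fork tree of height $h\ge d+\log_2(2L^6/\beta)+2$.*

*There is a rule that, after each steal step, designates at most $N$ busy processors as **tracked** and decides whether the current round ends the **phase**. Suppose that during the phase*

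- *(A) tracked processors execute at most one node per round, and*
- *(B) every round has at least $(1-L^{-20})q$ attempts.*

*Then every round of the phase starts with some processor holding a node of height at least $h-d-1$. With probability $1-O(L^{-5})$, the phase has at least $L^6/\beta$ rounds.*

*Proof.* By (1) and (B), in every round
$$p=1-e^{-\beta}+O(\beta L^{-20}),\qquad\beta/2\le p\le\beta.\tag{5}$$
Put $K=L^{20}e^{\theta L}$. The phase has a growth stage of $\lceil L^2/\beta\rceil$ rounds and a main stage of $\lceil L^6/\beta\rceil$ rounds. It ends early only if one of the failures specified below occurs.

**Generations.** The initial processor is tracked and has generation $0$. When a tracked processor loses a node to a steal, its generation increases by one, and the thief gets this new generation. Only such thieves can become tracked. A processor is *fresh* in the round after it steals, and the initial processor is fresh in the first round. Our rule will keep the generations of tracked processors at most $d$ at the start of every round.

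At the start of a round, a fresh tracked processor of generation $j$ has an empty deque and an assigned node of height $h-j$. Any other tracked processor of generation $j$ has a top node of height $h-j-1$.

To see this, note that a processor starting from height $k$ pushes nodes of heights $k-1,k-2,\dots$ in consecutive rounds. Steals remove at most one of them per round, starting one round later. To pop a node of height $k'$, the processor must first execute the whole subtree of that node's sibling by itself. By (A), this takes at least $2^{k'}$ rounds, which is longer than the phase when $k'\ge h-d-1$.

It follows that every hit on a tracked processor that is not fresh produces a steal. The assertion about heights also follows, since every round of the phase will start with some processor tracked.

**Growth stage.** Let $k=\lceil\log_2(LK)\rceil=O(L)$. Track a successful thief of a tracked processor if its generation is at most $k$.

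Each string $x\in\{0,1\}^k$ defines a *line*, which follows one processor at a time, beginning with the initial one. At its $i$-th steal, for $i\le k$, the line moves to the thief if $x_i=1$. Otherwise it stays with the victim. Every tracked processor is followed by some line. Distinct lines that have each seen $k$ steals follow distinct processors.

By (5) and the Chernoff bound, a given line is hit between $L^2/4$ and $3L^2$ times during this stage, except with probability $e^{-\Omega(L^2)}$. At most $k+1$ of these hits occur while it is fresh. By a union bound over the $2^k=e^{O(L)}$ lines, with probability $1-e^{-\Omega(L^2)}$ no generation exceeds $3L^2$ and the stage ends with $2^k$ tracked processors. We declare failure as soon as either condition is violated.

**Main stage.** Give each tracked processor the *score* $z=1$, or $z=1+\sigma$ if it is fresh. In each round, update the scores as follows.

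- A fresh processor keeps its score.
- Any other processor that is not hit moves to $z+\sigma$.
- Any other processor that is hit moves to $z-1+\sigma$, and its successful thief is tracked with score $z-1+2\sigma$.

Let $Z=\sum f(z)$ over the tracked processors, and let $\eta=L^{-8}$. After each update we apply two rules.

1. Stop tracking every processor whose score is outside $(\eta,L)$.
2. While $Z>K$, stop tracking an arbitrary processor.

We also apply rule 2 at the start of the stage, when $Z\ge2^kf(1)>K$. Whenever rule 2 acts, it leaves $Z\ge K-e^{\theta L}\ge0.9K$. We declare failure if $Z<K/2$.

After $t$ rounds of this stage, a processor whose ancestry has gained $j$ generations in the stage has score $1+t\sigma-j$, plus $\sigma$ if it is fresh. Tracked scores are positive, so generations stay at most $d$.

*Population size.* We claim that, whenever the two rules have been applied,
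$$V:=\sum e^{\theta z}=O(L^9K).\tag{6}$$
For $\eta<z<L-1/4$ we have $e^{\theta z}\le L^9f(z)$, so these scores contribute at most $L^9K$.

A steal produces scores below $L-1+2\sigma<L-1/4$. So processors with scores in $[L-1/4,L)$ are not fresh, and they reached this interval by steps of size $\sigma$. Their scores are congruent modulo $1$ and hence equal. They therefore all entered the interval in the same round. At the start of that round each had $f(z)=\Omega(e^{\theta L}/L)$, while $Z\le K$. They thus contribute $O(LK)$ to $V$.

This proves (6). The number of tracked processors is at most $V$, which is at most $N$.

*Drift.* Let $Z'$ be the value of $Z$ after one update and rule 1. If $p$ were $1-e^{-\beta}$ and rule 1 were absent, then $A_\beta f=f$ would give $\mathbb E[Z']=Z$, conditionally on the past. By (5) and (6), the true value of $p$ changes this by $O(\beta L^{-11}K)$.

New scores lie in $(-1,L+1)$. On this interval $f\le0$ outside $(0,L)$, so rule 1 reduces the sum only through scores in $(0,\eta]$. Each of these has $f=O(\eta/L)$. It arises from a hit on a processor with score in $(1/4,2)$, which had $f=\Omega(1/L)$. The expected loss is therefore $O(\beta\eta Z)$, and
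$$\mathbb E[Z'-Z\mid\text{past}]\ge-O(\beta L^{-8}K).\tag{7}$$

*Variance.* Given the past, $Z'$ is a constant plus $\sum_i\delta_iX_i$, where $X_i$ indicates a hit on processor $i$ and $|\delta_i|=O(e^{\theta z_i})$. If the round has $q'$ attempts, all pairs of indicators have the same covariance
$$-\tau=(1-2/n)^{q'}-(1-1/n)^{2q'},\qquad0\le\tau\le p^2.$$
Hence
$$\operatorname{Var}(Z'\mid\text{past})=(p-p^2+\tau)\sum_i\delta_i^2-\tau\Big(\sum_i\delta_i\Big)^2\le p\sum_i\delta_i^2=O(\beta e^{\theta L}V)=O(\beta L^{-11}K^2).$$

The centered increments form a martingale whose variance over the whole stage is $O(L^{-5}K^2)$. By Doob's inequality, it stays within $K/10$ of zero with probability $1-O(L^{-5})$. On that event, (7) shows that $Z$ has fallen by at most $K/5+O(K/L^2)$ since rule 2 last acted. So $Z$ stays above $K/2$, and the stage runs to its end. ∎

*Proof of the lower bounds in Theorem 4.1.* Take
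$$L=\frac{\ln P-51\ln\ln P}{\theta_\beta},$$
so that $N=O(P/\ln^{21}P)$. The adversary runs a sequence of phases on a fork tree of height $h_0$.

In each round of a phase, it selects as many idle processors as it may. It lets each tracked processor execute one node, and it lets each untracked processor run until idle. As the model requires, new thieves wait for the next round.

At the start of a round, the untracked busy processors are then new thieves of previously tracked processors, and their deques are empty. So at most $2N$ processors are busy. The round has at least $\min(q,P-2N)\ge(1-L^{-20})q$ attempts. Thus (A) and (B) hold.

In the last round of a phase, the adversary instead lets every eligible processor execute just one node. Whether or not the phase failed, some processor now holds a node of height at least $h-d-2$.

In one further round without attempts, all other processors run until idle. This processor runs until its deque is empty and its assigned node has height $h-d-3$. That happens when it reaches its last subtree of that height. The next phase starts from this state.

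The adversary can run at least $(h_0-O(L^6))/(d+3)$ phases. Each makes at least $(1-O(L^{-5}))\,nL^6$ attempts in expectation, and $d+3=(1+O(L^{-4}))L^6/c$. For $h_0=\Omega(\ln^{10}P)$ we get
$$\mathbb E[S]\ge\left(1-O(L^{-4})\right)nc\,h_0 .$$
Taking $h_0=D-1$ and expanding $c$ proves the first lower bound.

For the parallel-for loop, take $h_0=\lfloor(D-1)/2\rfloor$. The joins do not affect the argument above. After the last phase, the adversary advances in the same way until only one leaf remains unexecuted and all other processors are idle. The $h_0$ joins that depend on this leaf are then executed one per round, with $q$ attempts in each round. This adds $\beta nh_0$ attempts and proves the second lower bound. ∎

### 4.5 Application to Lock-Step Execution

The leading constants for $q=n$ do not require adversarial timing.

**Theorem 4.4.** *Let $P\to\infty$ and $D/\log P\to\infty$. There are computations of span at most $D$ whose lock-step running time satisfies*
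$$\mathbb E[T]\ge W/P+(c_1-o(1))D.$$
*There are fork-join computations for which the same holds with $(c_1+1)/2$ in place of $c_1$.*

*Proof.* Let $h=\lfloor\frac12\log_2P\rfloor$, and define $L$ by $L^6=(c_1-h^{-1/4})h$. Lemma 4.2 gives $c=c_1-O(h^{-1/3})$. Hence $L^6/c\le h-\Omega(h^{3/4})$, and the height condition of Lemma 4.3 holds.

On a fork tree of height $h$, at most $\sqrt P$ processors are busy. So (A) and (B) hold in lock-step. With probability $1-o(1)$, it therefore takes at least $(c_1-o(1))h$ rounds to execute all the leaves.

For the first claim, let a *block* be this tree followed by one node that depends on all its leaves. A block has span $h+2$. For the second claim, let a block be the parallel-for loop. It has span $2h+1$ and needs $h$ more rounds after its last leaf.

Compose as many blocks in series as the span allows. Each block starts with one busy processor and empty deques, so the estimate applies to each. Summing over the blocks and using $W/P=O(D/\sqrt P)$ proves both claims. ∎

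These examples have low parallelism, but this is inessential. Placing a parallel-for loop of span $o(D)$ before them adds work exponential in that span, and does not reduce $\mathbb E[T]-W/P=\mathbb E[S]/P$.

### 4.6 Discussions

The union bound measures a real effect. Among the descendants of a task, a few are repeatedly missed by thieves, and the computation waits for them. A population of $P/\operatorname{polylog}P$ busy processors already reproduces almost the whole effect of $2^D$ paths.

Theorem 3.1 and Corollary 3.4 hold for every $P\ge2$. The second-order expansion is asymptotic, and we make no claim about its accuracy at practical processor counts.

Three questions remain open. First, our lock-step lower bound matches only the leading term. Second, we do not know the exact constant for a single long parallel-for loop in lock-step. Third, our bounds assume that attempts are grouped into rounds, and we have not determined the constant over all interleavings allowed in [8].

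## References

[1] N. S. Arora, R. D. Blumofe and C. G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. *Theory of Computing Systems* 34, 2001.

[2] J. Bérard and J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics* 298, 2010. arXiv:0811.2782.

[3] J. Berestycki, N. Berestycki and J. Schweinsberg. The genealogy of branching Brownian motion with absorption. *Annals of Probability* 41, 2013.

[4] J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability* 8, 1976.

[5] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *Journal of the ACM* 46, 1999.

[6] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E* 56, 1997.

[7] N. Gast, M. Khatiri, D. Trystram and F. Wagner. A new analysis of work stealing with latency. arXiv:1805.00857, 2018.

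[8] Y. Gu, Z. Napier and Y. Sun. Analysis of work-stealing and parallel cache complexity. *APOCS*, 2022. arXiv:2111.04994.

[9] M. Tchiboukdjian, N. Gast and D. Trystram. Decentralized list scheduling. *Annals of Operations Research* 207, 2013. arXiv:1107.3734.
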